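# Decentralized Personalized Federated Learning with I.I.D. Data: Near-Optimal Round Complexity in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known lower bounds for decentralized personalized federated learning assign losses to devices adversarially. This paper studies the case in which every device draws $M$ losses independently from one unknown distribution over smooth, strongly convex functions on $\mathbb R^d$. Let $\kappa\ge2$ and $\chi$ be the condition numbers of the losses and of the network, and let $\Lambda\in[1,\infty)$ be the normalized penalty weight. We show that on the worst network with condition number at most $\chi$, the optimal number of communication rounds is, up to logarithmic factors,
$$\min\Big\{\sqrt\Lambda,\ \sqrt{\chi\,\big(1+\kappa\min\{1,d/M\}\big)}\Big\}.$$
The algorithms considered are randomized, make polynomially many first-order queries, and may send messages of any size. The lower bound requires inverse-polynomial accuracy, and a dimension above a fixed polynomial in $\kappa$, $\chi$ and logarithmic terms. In this regime, identical distributions save essentially nothing until $M\approx d$, and the dependence on $\kappa$ disappears only at $M\approx\kappa d$. For a single global model, $M\approx\kappa$ is known to suffice. Personalization can therefore cost about $\sqrt\kappa$ times more communication than consensus, which reverses their worst-case order. The lower bound uses convex losses whose minimizer computes a hash commitment to the sample.

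**Keywords:** Federated Learning, Decentralized Optimization, Average-Case Complexity, Lower and Upper Bounds, Statistical Preconditioning

## 1 Introduction

When training data are spread over many devices, communication is often the main cost of learning. The classical task is to fit one model to the losses $f_1,\dots,f_n$ of $n$ devices:
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x).\tag{1}$$
In personalized federated learning each device keeps its own model, and disagreement is penalized. Hanzely et al. [8] studied a penalty on the distance to the average model. Sadiev et al. [16] replaced it by one that follows the network:
$$\min_{\mathbf x\in\mathbb R^{nd}}F(\mathbf x)=\underbrace{\sum_{i=1}^n f_i(x_i)}_{f(\mathbf x)}+\underbrace{\frac\lambda2\langle\mathbf x,W\mathbf x\rangle}_{g(\mathbf x)}.\tag{2}$$
Here $W$ is a graph Laplacian. At $\lambda=0$ the devices train separately, and $\lambda\to\infty$ gives (1).

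For $L$-smooth, $\mu$-strongly convex losses, write
$$\kappa=\frac L\mu,\qquad \chi=\frac{\lambda_{\max}(W)}{\lambda_{\min}^+(W)},\qquad \Lambda=\frac{\lambda\lambda_{\max}(W)}{\mu}.$$
For methods that form linear combinations of gradients, the worst-case number of rounds is $\widetilde\Theta(\sqrt{\chi\kappa})$ for (1) [17]. For (2) it is $\widetilde\Theta(\min\{\sqrt\Lambda,\sqrt{\chi\kappa}\})$ [16]. So personalization never costs more than a global model, and costs less when $\lambda$ is small. This is the main message of [16].

Both lower bounds put complementary halves of a hard function at the two ends of a path. It is natural to ask what remains of them when the data are sampled, and all devices are statistically alike.

For (1), very little remains. One device's loss can precondition the sum [19, 9]. Variance reduction goes further: about $\kappa$ samples per device remove the factor $\sqrt\kappa$ in every dimension [12] (see also [10] on reusing samples). That argument uses the fact that the minimizer of (1) does not depend on which device holds which sample.

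The minimizer of (2) does depend on this. We show that the dependence is strong enough to rebuild the worst case from i.i.d. data, and we determine how many samples prevent it.

### 1.1 Preliminaries

We use the finite-sum setting of [16], with random components.

**Assumption 1.** Each loss is $f_i=\frac1M\sum_{m=1}^M\varphi_{i,m}$. The $nM$ functions $\varphi_{i,m}:\mathbb R^d\to\mathbb R$ are independent draws from one distribution $\mathcal D$. Every $\varphi$ in the support of $\mathcal D$

* is $L$-smooth and $\mu$-strongly convex;
* satisfies $\|\nabla\varphi(0)\|\le\mu R$.

The devices know $W,\lambda,L,\mu,R,M$ and $d$, but not $\mathcal D$. The minimizer $\mathbf x^*$ of (2) satisfies $\|\mathbf x^*\|\le\sqrt nR$. A point is an *$\varepsilon$-solution* if $\|x_i-x_i^*\|\le\varepsilon R$ for all $i$. We put
$$\kappa_{\rm eff}=1+\kappa\min\{1,d/M\}.$$
Tildes hide factors polylogarithmic in $n,M,d,\kappa,\Lambda,1/\varepsilon$ and the number of queries.

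### 1.2 Communication

The network is a connected undirected graph on $n\ge2$ nodes with diameter $D$. The matrix $W$ is its Laplacian for some positive edge weights, and acts on $\mathbb R^{nd}$ blockwise. A Chebyshev polynomial in $W$ of degree $O(\sqrt\chi\log n)$ is so close to the averaging matrix that it has no zero entry. Hence $D=O(\sqrt\chi\log n)$ [6].

**Definition 1.** An *automorphism* is a permutation of the nodes that preserves $W$. A *set of twins* is a set of nodes in which swapping any two is an automorphism. A single node is a set of twins.

An example is the *double broom* of order $k\ge2$. It is a path on $k$ nodes with edge weights $k$, with $k$ leaves attached to each end by edges of weight $1$. The leaves at each end are twins. We have $n=3k$ and $D=k+1$.

The largest weighted degree is $2k$, so $2k\le\lambda_{\max}(W)\le4k$. All effective resistances are at most $3$, so $\lambda_{\min}^+(W)\ge2/(3n)$. A vector that is linear along the path and $\pm1$ on the leaves gives $\lambda^+_{\min}(W)\le4/k$. Therefore
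$$k^2/2\le\chi\le18k^2.\tag{3}$$

## 2 Contributions

We determine the round complexity of (2) under Assumption 1, in high dimension and on the worst network with a given bound on $\chi$. Table 1 summarizes the bounds.

* *Lower bounds.* For every finite $\Lambda\ge1$ we prove the bound $\widetilde\Omega(\min\{\sqrt\Lambda,\sqrt{\chi\kappa_{\rm eff}}\})$; see Section 3. It needs $d$ above a polynomial in $n$, $\kappa$ and logarithmic terms, and an inverse-polynomial $\varepsilon$. It covers all randomized algorithms with a bounded number of queries. For $M\le d$ it shows that the rate of [16] is optimal even for i.i.d. data, and without their span assumption.

* *Near-optimal algorithm.* On every network and in every dimension, $\widetilde O(D\sqrt{\kappa_{\rm eff}})$ rounds suffice if a message may carry $n$ vectors; see Section 4. Together with the method of [16], this matches the lower bound. On the networks where we show tightness, one vector per message is enough.

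* *Personalization versus consensus.* Under the conditions of the lower bound, and for $\kappa\lesssim M\lesssim d$, problem (2) can need $\widetilde\Omega(\sqrt\kappa)$ times more rounds than problem (1); see Section 4.3.

| Data | Global model (1) | Lower bound for (2) | Upper bound for (2) |
|---|---|---|---|
| worst case | $\widetilde\Theta(\sqrt{\chi\kappa})$ [17] | $\widetilde\Omega(\min\{\sqrt\Lambda,\sqrt{\chi\kappa}\})$ [16] | $\widetilde O(\min\{\sqrt\Lambda,\sqrt{\chi\kappa}\})$ [16] |
| i.i.d. | $\widetilde O(\sqrt\chi)$ if $M\gtrsim\kappa$ [12] | $\widetilde\Omega(\min\{\sqrt\Lambda,\sqrt{\chi\kappa_{\rm eff}}\})$ | $\widetilde O(\min\{\sqrt\Lambda,\sqrt{\chi\kappa_{\rm eff}}\})$ |

*Table 1. Communication rounds. The last two entries are new, and hold under the conditions of Corollaries 1 and 2.*

The lower bound is the main contribution, and several of its ingredients are borrowed. The split chain function comes from [15, 2, 17, 8, 16]. Hiding it by a random rotation and a flat region is due to Woodworth and Srebro [21]. Convex losses that recognize their own sample appear in lower bounds on generalization [7, 1, 18]. We also use Bloom filters [5] and an ideal hash function [4]. The new step is to make the minimizer of (2) find out where each sample is stored, and certify this in a way that queries cannot forge.

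The algorithm combines known tools: statistical preconditioning [19, 9], relative smoothness [14] and the accelerated proximal point method [13].

## 3 Lower Bounds

We first describe the class of algorithms.

**Assumption 2.** The algorithm runs for a fixed number of synchronous rounds and may use shared randomness. In a round, each node sends arbitrary messages to its neighbours. Before and after each round, a node may query the value and gradient of any of its own $M$ losses at any points. Each node makes at most $N$ queries in total, and finally outputs its own model.

Some bound on $N$ is necessary. Otherwise each node could tabulate its loss on a fine grid and send the table.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $W$ have integer weights, let $L\ge2\mu$, and let $\lambda<\infty$ satisfy $\lambda\lambda^+_{\min}(W)\ge\mu$. Let $A,B$ be disjoint sets of nodes at distance $\Delta$, with $|A|=|B|\ge n/8$. Suppose that $A$ and $B$ are each partitioned into sets of twins, $r$ sets in total. Put*
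$$b=\lceil\log_2(1000\,n^2MN\kappa)\rceil,\qquad p=\min\Big\{1,\frac d{40\,rbM}\Big\},\qquad P=nMd\,\Lambda\,\lambda_{\max}(W),$$
*and assume that*
$$d\ge C(n\kappa b)^4,\qquad\varepsilon\le P^{-C}.\tag{4}$$
*Consider an algorithm satisfying Assumption 2 that returns an $\varepsilon$-solution with probability at least $2/3$ for every $\mathcal D$ in Assumption 1. Then it uses at least*
$$c\,\Delta\sqrt{\min\Big\{\frac{\lambda\lambda^+_{\min}(W)}\mu,\ 1+p\kappa\Big\}}\quad\text{rounds.}$$

The proof is in Appendix A. Its idea is as follows. A linear term in one device's loss moves all optimal models, by amounts that depend on their locations. This lets the minimizer carry out a short communication protocol in its own coordinates.

At the end of that protocol, $x_i^*$ contains the location of node $i$. For $i\in A\cup B$ it also contains a list of about $pM$ of that node's samples, and a key made of the hashes of all such lists. Given a valid list that contains it, a sample turns into one half of a chain function selected by the key. The location decides which half. To see the other half, a node would have to find a hash collision.

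**Corollary 1.** *Let $L\ge2\mu$, $\chi_0\ge1$ and $1\le\Lambda<\infty$. There is a network with $\chi\le\chi_0$ and $n\le2\sqrt{\chi_0}$ on which, for $\lambda=\Lambda\mu/\lambda_{\max}(W)$ and under (4), every algorithm as in Theorem 1 uses*
$$\Omega\left(\min\Big\{\sqrt\Lambda,\ \sqrt{\chi_0\big(1+\kappa\min\{1,\tfrac d{bM}\}\big)}\Big\}\right)\quad\text{rounds.}$$

*Proof.* If $\min\{\chi_0,\Lambda\}<72$, apply Theorem 1 to a single edge. Otherwise take the double broom of order $k=\lfloor\sqrt{\min\{\chi_0,\Lambda\}/18}\rfloor$, and let $A$ and $B$ be its two sets of leaves. Then $r=2$ and $\Delta=k+1$. By (3), $\chi\le\chi_0$ and $\lambda\lambda^+_{\min}(W)/\mu\ge\Lambda/(18k^2)\ge1$. Theorem 1 gives $\Omega(\min\{\sqrt\Lambda,k\sqrt{1+p\kappa}\})$, and $k=\Omega(\min\{\sqrt{\chi_0},\sqrt\Lambda\})$. ∎

**Remark 1.** On the complete graph, take $r=2$ and $\Delta=1$. Under the hypotheses of Theorem 1, this gives $\widetilde\Omega(\sqrt{\min\{\Lambda,\kappa_{\rm eff}\}})$ for the centralized problem of [8]. On any graph one may use single nodes as the sets of twins, and then $p=1$ as soon as $d\ge40nbM$.

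## 4 Algorithms

This section gives the matching upper bound and then compares it with the cost of a global model.

### 4.1 Preconditioned Accelerated Proximal Method

Node 1 stores all $n$ models. In one *exchange* it sends a point $w_i$ to each node $i$ and receives $\nabla f_i(w_i)$. This takes $2D$ rounds, with at most $n$ vectors per message. Between exchanges, node 1 uses its own loss to model the curvature of all the others.

Let $V_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ denote the Bregman divergence. For $\gamma\in[\mu,L]$ put
$$h_i=f_i+\tfrac\gamma2\|\cdot\|^2,\qquad h(\mathbf x)=\sum_{i=1}^nh_1(x_i).$$

> **Algorithm 1.**
> **Input:** $\gamma$, iteration counts $K,J$, tolerance $\eta$.
> **Initialization:** $q=\sqrt{2\gamma/\mu}$ and $\mathbf x^{-1}=\mathbf x^0=0$.
>
> For $k=0,\dots,K-1$:
> 1. Set $\mathbf y=\mathbf x^k+\frac{q-1}{q+1}(\mathbf x^k-\mathbf x^{k-1})$ and $\mathbf w=\mathbf y$.
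> 2. Repeat $J$ times: obtain $\nabla f(\mathbf w)$ by an exchange, and replace $\mathbf w$ by a point within $\eta$ of
> $$\hat{\mathbf w}=\arg\min_{\mathbf x}\big\{\langle\nabla f(\mathbf w)+\gamma(\mathbf w-\mathbf y),\mathbf x\rangle+g(\mathbf x)+4V_h(\mathbf x,\mathbf w)\big\}.\tag{5}$$
> 3. Set $\mathbf x^{k+1}=\mathbf w$.
>
> **Output:** send $x_i^K$ to node $i$.

Node 1 solves (5) without communication. The points that it visits depend on the whole sample, so we need a comparison of the losses that holds uniformly.

**Lemma 1.** *Let $R_1\ge\eta>0$ and $\delta\in(0,1)$. Put $u=2d\ln(3R_1/\eta)+\ln(2n/\delta)$ and $\gamma=\min\{L,\max\{\mu,2Lu/M\}\}$. With probability at least $1-\delta$, for all $i,j$ and all $\|x\|,\|y\|\le R_1$,*
$$V_{h_i}(x,y)\le4V_{h_j}(x,y)+80LR_1\eta.$$

*Proof.* If $\gamma=L$, then $V_{h_i}\le2V_{h_j}$ always. So let $\gamma\ge2Lu/M$.

Fix $x,y$. The variables $V_{\varphi_{i,m}}(x,y)$ are i.i.d., with some mean $\bar V$, and lie in $[0,a]$ for $a=L\|x-y\|^2/2$. By the Chernoff bound, for each $i$,
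$$\bar V/2-au/M\le V_{f_i}(x,y)\le2\bar V+au/M$$
with probability at least $1-2e^{-u}$. These inequalities give $V_{f_i}\le4V_{f_j}+5au/M$. Since $5au/M\le\frac32\gamma\|x-y\|^2$, they give $V_{h_i}\le4V_{h_j}$.

Take a union bound over all $i$ and all pairs from an $\eta$-net of the ball, which has at most $(3R_1/\eta)^d$ points. Finally, $h_i$ is $2L$-smooth and
$$V_{h_i}(x,y)=\int_0^1\langle\nabla h_i(y+t(x-y))-\nabla h_i(y),x-y\rangle\,dt.$$
So moving $x$ and $y$ by at most $\eta$ within the ball changes $V_{h_i}$ by at most $16LR_1\eta$. ∎

### 4.2 Convergence Analysis

**Theorem 2.** *Let Assumption 1 hold, let $\varepsilon,\delta\in(0,1/2)$, and put $\ell=\log(n\kappa/(\varepsilon\delta))$. On every network and for every $\lambda\ge0$, Algorithm 1 with suitable parameters returns an $\varepsilon$-solution with probability at least $1-\delta$. It uses*
$$O\Big(D\,\ell^2\sqrt{1+\kappa\min\{1,d\ell/M\}}\Big)$$
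*rounds, at most $n$ vectors per message, and $O(nM\kappa^{3/2}\ell^3)$ queries per node.*

*Proof.* Put
$$R_0=\sqrt nR,\qquad R_1=60\kappa^2R_0,\qquad\varepsilon_1=\frac{\varepsilon R}{16\kappa}.$$
Choose $\eta$ so that $\zeta:=80nLR_1\eta$ equals $\mu\varepsilon_1^2/64$. Take $\gamma$ from Lemma 1, where now $u=O(d\ell)$, and assume the event of that lemma. The two parts below are used together, by induction on $k$.

**Outer loop.** Let $\mathbf z$ minimize $\Phi=F+\frac\gamma2\|\cdot-\mathbf y\|^2$. Suppose that every step so far has $\|\mathbf x^{k+1}-\mathbf z\|\le\varepsilon_1$.

The map $\mathbf y\mapsto\mathbf z$ is a gradient step of length $1/\gamma$ on the Moreau envelope $F_\gamma$. The envelope is $\gamma$-smooth and $\mu/2$-strongly convex, and has minimizer $\mathbf x^*$. Define
$$\mathbf v^k=\mathbf x^{k-1}+q(\mathbf x^k-\mathbf x^{k-1}),\qquad E_k=F_\gamma(\mathbf x^k)-F_\gamma(\mathbf x^*)+\tfrac\mu4\|\mathbf v^k-\mathbf x^*\|^2.$$
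From any state, an exact step of Nesterov's method multiplies $E_k$ by at most $1-1/q$ [15, 3].

The function $\sqrt{F_\gamma-F_\gamma(\mathbf x^*)}$ is $\sqrt{\gamma/2}$-Lipschitz, and $\mu q^2/4=\gamma/2$. So an error $\varepsilon_1$ adds at most $\sqrt\gamma\,\varepsilon_1$ to $\sqrt{E_{k+1}}$. Since $E_0\le\gamma R_0^2$, we obtain
$$\max\{\|\mathbf x^k-\mathbf x^*\|,\|\mathbf v^k-\mathbf x^*\|\}\le2q\big(e^{-k/(2q)}R_0+2q\varepsilon_1\big)\le4qR_0.$$
As $4q^2\varepsilon_1\le\varepsilon R/2$, it suffices to take $K=O(q\ell)$.

The point $\mathbf y$ is a convex combination of $\mathbf x^k$ and $\mathbf v^k$, and the proximal map is nonexpansive. Hence $\mathbf y$ and $\mathbf z$ are also within $4qR_0$ of $\mathbf x^*$.

**Inner loop.** Up to a constant, the objective in (5) is
$$\Psi(\mathbf x)=\Phi(\mathbf x)-\sum_iV_{h_i}(x_i,w_i)+4V_h(\mathbf x,\mathbf w).$$
Suppose that all points involved have norm at most $R_1$. Lemma 1, used in both directions, gives
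$$\Psi(\hat{\mathbf w})\ge\Phi(\hat{\mathbf w})-\zeta\ge\Phi(\mathbf z)-\zeta,\qquad\Psi(\mathbf z)\le\Phi(\mathbf z)+\tfrac{15}4V_h(\mathbf z,\mathbf w)+\tfrac\zeta4.$$
Since $\Psi-4h$ is convex, $\Psi(\mathbf z)\ge\Psi(\hat{\mathbf w})+4V_h(\mathbf z,\hat{\mathbf w})$. Replacing $\hat{\mathbf w}$ by the computed point $\mathbf w^+$ changes $V_h$ by at most $\zeta/5$. Therefore
$$V_h(\mathbf z,\mathbf w^+)\le\tfrac{15}{16}V_h(\mathbf z,\mathbf w)+\zeta.\tag{6}$$

We now check the bound on the norms. Initially $V_h(\mathbf z,\mathbf y)\le64Lq^2R_0^2$, and (6) keeps $V_h(\mathbf z,\mathbf w)\le65Lq^2R_0^2$. Since $h$ is $\gamma$-strongly convex, $\|\mathbf w-\mathbf z\|\le17\sqrt\kappa R_0$. The optimality condition for (5) is
$$\nabla g(\hat{\mathbf w})+4\nabla h(\hat{\mathbf w})=4\nabla h(\mathbf w)-\nabla f(\mathbf w)-\gamma(\mathbf w-\mathbf y).$$
It holds with $\hat{\mathbf w}=\mathbf w=\mathbf z$. Its left side is $4\gamma$-strongly monotone and its right side is $10L$-Lipschitz. Hence $\|\hat{\mathbf w}-\mathbf z\|\le3\kappa\|\mathbf w-\mathbf z\|$. As $\|\mathbf z\|\le7\sqrt\kappa R_0$, both $\hat{\mathbf w}$ and $\mathbf w^+$ have norm at most $R_1$.

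Because $16\zeta\le\gamma\varepsilon_1^2/4$, inequality (6) gives $\|\mathbf w-\mathbf z\|\le\varepsilon_1$ after $J=O(\ell)$ steps.

There are $KJ$ exchanges, which gives the number of rounds. Each problem (5) is solved by $O(\kappa\ell)$ proximal gradient steps, with $g$ as the proximal term. Each such step uses $nM$ queries. ∎

For $\Lambda\ge1$, Theorem 3 of [16] solves (2) for arbitrary $L$-smooth, $\mu$-strongly convex losses in $\widetilde O(\sqrt\Lambda)$ rounds, with $\widetilde O(\sqrt\kappa)$ evaluations of each $\nabla f_i$. Choosing the better of the two methods gives our main result.

**Corollary 2.** *Let Assumption 1 hold, with $\kappa\ge2$ and $1\le\Lambda<\infty$. On every network with $\chi\le\chi_0$, an $\varepsilon$-solution can be found with probability $2/3$, using polynomially many queries, messages of at most $n$ vectors, and*
$$\widetilde O\Big(\min\big\{\sqrt\Lambda,\sqrt{\chi_0\kappa_{\rm eff}}\big\}\Big)$$
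*rounds. Under (4), this is optimal up to logarithmic factors on the network of Corollary 1.*

**Remark 2.** With one vector per message, an exchange takes $O(n)$ rounds by pipelining, and two rounds on the complete graph. The double broom has $n\le3D$. So on these two families the bound also holds in the communication model of [16].

**Remark 3.** Bregman divergences ignore linear terms. Theorem 2 therefore remains true if each $f_i$ receives an arbitrary linear term, provided that $\|\nabla f_i(0)\|\le\mu R$. Changing a label in logistic regression adds such a term. The theorem thus covers regularized logistic regression with bounded i.i.d. features and arbitrary labels on each device.

**Remark 4.** For quadratic losses, $d\ell$ in Theorem 2 can be replaced by $\log(nd/\delta)$. Indeed, normalize the Hessians of $\varphi_{i,m}+\frac\gamma2\|\cdot\|^2$ to have mean $I$. They then have norm at most $2L/\gamma$. By the matrix Chernoff bound [20], their average at a node lies between $I/2$ and $2I$, except with probability $2d\,e^{-\Omega(M\gamma/L)}$. This replaces Lemma 1. So quadratic instances, such as those of [8, 16], cannot prove Theorem 1.

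### 4.3 The global model

The next statement restates the method of Lee et al. [12] for a network.

**Proposition 1** ([12, 11]). *Let Assumption 1 hold, let $\varepsilon\le1/2$, and let $M\ge C'\kappa\log(1/\varepsilon)$ for a large absolute constant $C'$. In every dimension, the minimizer of (1) can be found to within $\varepsilon R$, with probability $2/3$, in $O(D\log(1/\varepsilon))$ rounds.*

*Proof.* Given the pool of $nM$ losses, their arrangement is a uniform permutation. For its $t$-th draw, node 1 takes each of its first $t-1$ losses with probability $1/(nM)$, and otherwise takes its $t$-th loss. This produces $M$ independent uniform draws from the pool [12, Lemma 1].

An epoch of SVRG uses $O(\kappa)$ such draws and one full gradient, and halves the expected suboptimality [11, Theorem 1]. A full gradient costs $2D$ rounds. Run $O(\log(1/\varepsilon))$ epochs and apply Markov's inequality. ∎

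Now take the double broom and a finite $\lambda\ge L/\lambda_{\min}^+(W)$. Assume (4), and let $C'\kappa\log(1/\varepsilon)\le M\le d/(80b)$. The global model takes $O(\sqrt\chi\log(1/\varepsilon))$ rounds. By Theorem 1, the personalized models take $\Omega(\sqrt{\chi\kappa})$ rounds.

## 5 Conclusion

In high dimension and at inverse-polynomial accuracy, i.i.d. data change the optimal rate of [16] in one way: $\kappa$ becomes $1+\kappa\min\{1,d/M\}$. Personalized models can need about $d$ times more samples than a global model before similarity between devices removes the condition number.

Several questions remain. On graphs without large sets of twins, the sample sizes in Theorems 1 and 2 differ by a factor of up to $n$. We have not determined the complexity with one vector per message on general graphs. Finally, the accuracy in (4) is finer than the sampling error. Our lower bound concerns computing the minimizer of (2), and does not address the population risk.

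## A Proof of Theorem 1

Dividing the objective by $\mu$, we assume $\mu=1$ and $L=\kappa$. Replacing $\varphi(y)$ by $a^2\varphi(y/a)$ multiplies $R$ and the minimizer by $a$, and preserves $L$ and $\mu$. It therefore suffices to construct losses with $\|\nabla\varphi(0)\|\le P^{O(1)}$ on which an absolute error $P^{-O(1)}$ cannot be reached. All implied constants are absolute. Note that $\kappa,b\le d\le P$.

We begin with the network. Put $\Gamma=(I+\frac\lambda2W)^{-1}\in\mathbb R^{n\times n}$. Automorphisms preserve $\Gamma$.

**Lemma 2.**

*(a) The rows of $\Gamma$ sum to $1$, and all its entries are at least $(2n)^{-3}$.*

*(b) $\Gamma\succeq I/(2\Lambda)$.*

*(c) If a permutation $\tau$ is not an automorphism, then for some $i,j$,*
$$|\Gamma_{\tau i,\tau j}-\Gamma_{ij}|\ge\theta:=\frac1{8n\Lambda\lambda_{\max}(W)}.$$

*Proof.* We have $\Gamma=\int_0^\infty e^{-s}e^{-s\lambda W/2}\,ds$. Each $e^{-s\lambda W/2}$ is a stochastic matrix whose entries are within $e^{-s/2}$ of $1/n$. Integrating over $s\ge2\ln(2n)$ gives (a). Part (b) follows from $1+\Lambda/2\le2\Lambda$.

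For (c), let $W'$ and $\Gamma'$ be the permuted matrices. Then $\frac\lambda2(W-W')=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}$. The weights are integers, so $\|W-W'\|\ge1$. Hence $\|\Gamma'-\Gamma\|\ge\lambda/(8\Lambda^2)=n\theta$. ∎

**At least $\Delta$ rounds are necessary.** Take $\varphi(x)=\|x\|^2-2\xi x^{(1)}$ with a uniform sign $\xi$. The first coordinate of $x_i^*$ is $\sum_j\Gamma_{ij}\bar\xi_j$, where $\bar\xi_j$ is the mean of the signs at node $j$.

Fix $i\in A$ and $j\in B$. With fewer than $\Delta$ rounds, the output of $i$ does not depend on the signs at $j$. Given all other signs, the possible values of $x_i^*$ are at least $2/(M(2n)^3)$ apart, and each has probability at most $1/2$. So the algorithm succeeds with probability at most $1/2$.

Now put
$$T=\Big\lfloor\tfrac1{100}\sqrt{\min\{\lambda\lambda^+_{\min}(W),\,p\kappa\}}\Big\rfloor.$$
If $T\le1$, the bound $\Delta$ proves the theorem. From now on $T\ge2$, which implies $\kappa\ge6$. We show that $(T-1)\Delta$ rounds are necessary.

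**The sample.** Put $n_0=100n^2b^2$ and $Q=\lceil4pM\rceil$. The loss of a draw will be determined by its *type*, which has two independent parts.

* With probability $\min\{1,b/M\}$ the draw has a *label*, uniform in $\{1,\dots,n_0\}$.
* With probability $p$ it has a *name*. This is a zero-one matrix of size $b\times Q$ with a single $1$ in each row, in independent uniform positions.

Let $m_i$ be the number of named draws at node $i$. The *list* $s_i$ is the sum of their names. A matrix $s$ *accepts* a name $\nu$ if $\nu\le s$ entrywise. We call the sample *good* if:

* (G1) every node has a labelled draw, and all labels are distinct;
* (G2) $pM/2\le m_i\le2pM$ for all $i$;
* (G3) no list $s_i$ accepts a name held at another node.

Condition (G1) fails with probability at most $ne^{-b}+(nb)^2/(2n_0)$. Condition (G2) is certain if $p=1$. Otherwise $pM\ge8b$ by (4), and it fails with probability at most $2ne^{-b}$. A list with $m_i\le Q/2$ accepts an independent name with probability at most $2^{-b}$, so (G3) adds at most $n^2M2^{-b}$. The sample is therefore good with probability at least $9/10$.

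For a good sample, let $\pi$ send each label that is present to the node holding it. This map is onto. Call two such maps equivalent if they differ by an automorphism, and fix a representative of each equivalence class. There is a unique automorphism $\tau$ for which $\tau\circ\pi$ is a representative. We call $\tau(i)$ the *address* of node $i$.

From now on nodes are indexed by their addresses, so that $\pi$ is a representative. This does not change $W$, $\Gamma$ or distances.

**A five-step protocol.** The following protocol is not run by the algorithm. It will be built into the minimizer.

For each of the $r$ sets of twins $Z$, fix a node $o(Z)\notin Z$ and put $S_Z=\sum_{i\in Z}s_i$. Let $H$ be a table of independent uniform entries $H(i,s)\in\{0,1\}^b$, indexed by $i\in A\cup B$ and $s\in\{0,\dots,M\}^{b\times Q}$. The *key* is
$$k^*=\big(H(i,s_i)\big)_{i\in A\cup B}.$$

We also need a rounding map. Sort the numbers in $\{0\}\cup\{\Gamma_{ij}\}$, and cut them into groups at every gap of at least $\theta/(4n^2)$. Let $\operatorname{rd}$ send each number to the least member of its group. Its error is at most $\theta/4$.

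In step $l$, each draw emits a vector, which is zero unless stated otherwise. Let $E_j^l$ be the sum of the emissions at node $j$. Node $i$ receives
$$v_i^l=\sum_j\Gamma_{ij}E_j^l.$$
Its *view* after step $l$ is $(v_i^1,\dots,v_i^l)$. The table defines the emissions, and the information, or *reading*, that the view will be shown to determine.

| Step | Emission at node $i$ | Reading of node $i$ after the step |
|---|---|---|
| 1 | A draw with label $\beta$ emits the $\beta$-th unit vector of $\mathbb R^{n_0}$. | $\operatorname{rd}(v_i^1)$, entrywise |
| 2 | A draw with label $\beta$ emits $\operatorname{rd}(v_i^1)$ in row $\beta$ of an $n_0\times n_0$ matrix. | the address $i$ |
| 3 | If $i\in Z$, a named draw emits its name in block $Z$. | $i$, and $S_Z$ for each $Z$ with $o(Z)=i$ |
| 4 | If $i=o(Z)$, every draw emits $S_Z/M$ in block $Z$. | $i$, and $s_i$ if $i\in A\cup B$ |
| 5 | If $i\in A\cup B$, every draw emits $H(i,s_i)/M$ in block $i$. | as in step 4, and $k^*$ |

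Each emission is a function of the type of the draw and the previous reading. In step 5 it also uses one entry of $H$.

Steps 3 and 4 use $2rbQ\le10rbpM\le d/4$ coordinates. The other steps use $n_0+n_0^2+nb\le d/4$ coordinates, by (4). At least $d/2$ coordinates remain.

**Lemma 3.** *There is $P_1=P^{O(1)}$ such that all emissions have norm at most $P_1$, and the following holds. Take two views after the same step, arising from any nodes, good samples and tables $H$. If their distance is less than $1/P_1$, then their readings are equal.*

*Proof.* The bound on the emissions is immediate. The claim for step 1 follows from the definition of $\operatorname{rd}$.

*Step 2.* Let the views come from $(\pi,i)$ and $(\pi',i')$. Coordinate $\beta$ of $v^1_i$ is $\Gamma_{i,\pi\beta}$ if the label $\beta$ is present, and $0$ otherwise. By Lemma 2(a), the same labels are present in both samples.

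For present labels put $Y_{\beta\beta'}=\Gamma_{\pi\beta,\pi\beta'}$, and define $Y'$ likewise from $\pi'$. We have
$$\operatorname{rd}(Y_{\beta\beta'})=(v_i^2)_{\beta\beta'}\big/(v_i^1)_\beta,$$
and the denominator is at least $(2n)^{-3}$. For large enough $P_1$, all entries of $Y-Y'$ are therefore smaller than $\theta$ in absolute value.

The quantity $Y_{\beta\beta}+Y_{\beta'\beta'}-2Y_{\beta\beta'}$ is $0$ if $\pi\beta=\pi\beta'$. Otherwise it is at least $1/\Lambda>4\theta$, by Lemma 2(b). So $\pi$ and $\pi'$ group the labels in the same way, and $\pi'=\tau\circ\pi$ for a permutation $\tau$. By Lemma 2(c), $\tau$ is an automorphism. Both maps are representatives, so $\pi=\pi'$.

Since $\pi$ is onto, $v_i^1$ contains the whole $i$-th row of $\Gamma$. Distinct rows are at distance at least $1/(2\Lambda)$, so $i=i'$.

*Step 3.* The addresses agree by step 2. The entry $\Gamma_{o(Z),j}$ is the same for all $j\in Z$, and node $o(Z)$ receives this multiple of $S_Z$. The matrix $S_Z$ is integral, so Lemma 2(a) gives the claim.

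*Step 4.* A node $i\in Z$ receives $\Gamma_{i,o(Z)}S_Z$, so the two views have the same $S_Z$. Let $\Gamma_Z$ be the common off-diagonal entry of $\Gamma$ within $Z$, or $0$ if $|Z|=1$. Block $Z$ of $v_i^3$ equals
$$(\Gamma_{ii}-\Gamma_Z)\,s_i+\Gamma_ZS_Z.$$
By Lemma 2(b), $\Gamma_{ii}-\Gamma_Z\ge1/(2\Lambda)$. So the integral matrices $s_i$ agree.

*Step 5.* Block $j$ of $v_i^5$ is $\Gamma_{ij}H(j,s_j)$. By Lemma 2(a), the keys agree. ∎

After each step, the possible views thus fall into finitely many *classes*, one for each reading. Distinct classes are at distance at least $1/P_1$. The classes are defined over all tables, so they do not depend on the actual table $H$.

**The losses.** The next lemma lets one group of coordinates select a function of another group, with only a small loss of convexity.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $G>0$ and $\rho=C_0G$. Let $\mathcal C_1,\mathcal C_2,\dots$ be finitely many sets in a space of dimension at most $d$, at mutual distance at least $d\rho$. There are cutoff functions, depending only on these sets and on $\rho$, such that:*

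* *the functions $\omega_j(u)$ have disjoint supports, and $\omega_j=1$ near $\mathcal C_j$;*
* *$\omega(x)=1$ for $\|x\|\le\rho$, and $\omega(x)=0$ for $\|x\|\ge2\rho$.*

*Moreover, let each $g_j$ be convex, $G$-Lipschitz and $L'$-smooth, with $|g_j(0)|\le G\rho$. Then*
$$\Phi(u;x)=\sum_j\omega_j(u)\,\omega(x)\,g_j(x)$$
*has a Lipschitz gradient of norm $O(G)$, and $-\frac16I\preceq\nabla^2\Phi\preceq(L'+\frac16)I$ almost everywhere.*

*Proof.* Take the function of $\operatorname{dist}(u,\mathcal C_j)$ that equals $1$ up to $3d\rho/16$, equals $0$ beyond $5d\rho/16$, and is linear in between. Let $\omega_j$ be its average over balls of radius $d\rho/16$. Averaging an $a$-Lipschitz function over balls of radius $t$ gives an $(ad/t)$-smooth function. Let $\omega$ be a fixed smooth function of $\|x\|/\rho$ with values in $[0,1]$.

Then $\Omega=\omega_j\omega$ takes values in $[0,1]$, has gradient $O(1/\rho)$, and has Hessian $O(1/\rho^2)$. On its support, $|g_j|\le3G\rho$. So $\nabla(\Omega g_j)=O(G)$, and $\nabla^2(\Omega g_j)$ differs from $\Omega\nabla^2g_j$ by $O(G/\rho)=O(1/C_0)$. ∎

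Write a point of $\mathbb R^d$ as $y=(u^1,\dots,u^5,x)$. Here $u^l$ holds the coordinates of step $l$, and $x=u^6$ holds the rest.

For each possible key $k$, draw an independent uniformly random orthonormal family $e_1^k,\dots,e_T^k$ in the $x$-space. Put $z_0=1$ and $z_t=\langle e_t^k,x\rangle$. Let $\psi$ be the convex function with $\psi(0)=0$ and
$$\psi'(a)=\min\Big\{1,\max\Big\{0,\,a-\frac1{8T}\Big\}\Big\}.$$
The two halves of the chain are
$$g_A^k(x)=\frac\kappa4\sum_{t\le T\text{ odd}}\psi(z_{t-1}-z_t),\qquad g_B^k(x)=\frac\kappa4\sum_{t\le T\text{ even}}\psi(z_{t-1}-z_t),$$
with $t\ge1$. We call the $t$-th term *link $t$*. Write $g_i^k$ for $g_A^k$ if $i\in A$, for $g_B^k$ if $i\in B$, and for $0$ otherwise.

Links of the same parity act along orthogonal directions. So these functions are convex, $\kappa/2$-smooth and $G_6$-Lipschitz, where $G_6=\kappa\sqrt T$. Put $\rho_6=C_0G_6$, and for $l=5,\dots,1$ define
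$$c_l=dP_1\rho_{l+1},\qquad G_l=2MP_1c_l,\qquad\rho_l=C_0G_l.$$
All these numbers are $P^{O(1)}$, and $c_1\ge\dots\ge c_5$.

Identify a view $(v^1,\dots,v^{l-1})$ with the point $(c_1v^1,\dots,c_{l-1}v^{l-1})$. The classes after step $l-1$ are then at distance at least $c_{l-1}/P_1=d\rho_l$. For a given type, Lemma 4 yields $\Phi_l(u^1,\dots,u^{l-1};u^l)$ from the following functions. For $l=1$ there is one class, with cutoff identically $1$.

* For $l\le5$, the function attached to a class is $-2Mc_l\langle E,u^l\rangle$. Here $E$ is the emission in step $l$ for this type and this reading.
* For $l=6$, the function attached to a reading $(i,s,k)$ with $i\in A\cup B$ is $g_i^k$, provided that the type has a name accepted by $s$ and that $H(i,s)=k_i$. In every other case it is $0$.

The loss of the type is
$$\varphi(y)=\|y\|^2+\sum_{l=1}^6\Phi_l.$$
Its Hessian lies between $I$ and $(3+\kappa/2)I\preceq\kappa I$ almost everywhere, and $\|\nabla\varphi(0)\|\le P^{O(1)}$. Thus every choice of $H$ and of the orthonormal families defines a distribution $\mathcal D$ satisfying Assumption 1.

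**The solution.** We can now describe the minimizer of (2).

**Lemma 5.** *For a good sample, the minimizer is $y_i^*=(c_1v_i^1,\dots,c_5v_i^5,x_i^*)$, where $\|x_i^*\|\le\rho_6/2$ for all $i$, and $\langle e_T^{k^*},x_i^*\rangle\ge1/2$ for some $i$.*

*Proof.* Let $(x_i^*)$ minimize
$$F_0(\mathbf x)=\sum_i\Big(\|x_i\|^2+\frac{m_i}Mg_i^{k^*}(x_i)\Big)+\frac\lambda2\langle\mathbf x,W\mathbf x\rangle.$$
The optimality condition reads $x_i^*=-\frac12\sum_j\Gamma_{ij}\frac{m_j}M\nabla g_j^{k^*}(x_j^*)$. Hence $\|x_i^*\|\le G_6/2\le\rho_6/2$. Also $\|c_lv_i^l\|\le c_lMP_1<\rho_l$.

So all cutoffs are constant near $y_i^*$, and they select the true readings of node $i$. Every name at node $i$ is accepted by $s_i$. Near $y_i^*$, therefore,
$$f_i(y)=\|y\|^2-2\sum_{l\le5}c_l\langle E_i^l,u^l\rangle+\frac{m_i}Mg_i^{k^*}(x).$$
The gradient of $F$ vanishes at $(y_i^*)$, by the definitions of $v_i^l$ and $x_i^*$. This point is thus the minimizer.

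We drop the superscript $k^*$. Setting every $x_i=e_1+\dots+e_T$ shows that $\min F_0\le nT$. Now suppose that a point has $z_T(x_i)<1/2$ for all $i$. Match $A$ with $B$. For a matched pair $(i,i')$, let $j_t=i$ for odd $t$ and $j_t=i'$ for even $t$. Then
$$\frac12<1-z_T(x_{j_T})=\sum_{t=1}^T\big(z_{t-1}(x_{j_t})-z_t(x_{j_t})\big)+\sum_{t=1}^{T-1}\big(z_t(x_{j_t})-z_t(x_{j_{t+1}})\big).$$

If the first sum is at least $1/4$, then by Jensen's inequality and (G2), the links of this pair contribute at least
$$\frac p2\cdot\frac\kappa4\cdot T\,\psi\Big(\frac1{4T}\Big)=\frac{p\kappa}{1024\,T}$$
to $F_0$. Otherwise the second sum is at least $1/4$, and $\|x_i-x_{i'}\|^2\ge1/(16T)$. The pairs are disjoint, so
$$\langle\mathbf x,W\mathbf x\rangle\ge\frac{\lambda_{\min}^+(W)}2\sum_{\text{pairs}}\|x_i-x_{i'}\|^2.$$
There are at least $n/8$ pairs. Hence
$$F_0(\mathbf x)\ge\frac n8\cdot\frac{\min\{p\kappa,\lambda\lambda^+_{\min}(W)\}}{1024\,T}>nT,$$
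and the point is not the minimizer. ∎

**Progress of the algorithm.** It remains to show that the vector $e_T^{k^*}$ cannot be found quickly.

**Lemma 6.** *Fix a good sample of types, the randomness of the algorithm, and a number of rounds below $(T-1)\Delta$. With probability at least $9/10$ over $H$ and the orthonormal families, the $x$-part of every output satisfies $\|x\|\ge2\rho_6$ or $|\langle e_T^{k^*},x\rangle|<1/(16T)$.*

*Proof.* We modify the oracle twice.

*Removing forgeries.* Call an entry $H(i,s)$ a *forgery* if $s\ne s_i$ and $H(i,s)=H(i,s_i)$. The cutoffs in each $\Phi_l$ have disjoint supports and do not depend on $H$. So an answer reads at most two entries of $H$, one through $\Phi_5$ and one through $\Phi_6$. The query point determines which entries these are.

Condition on the orthonormal families and on the true entries $H(i,s_i)$. Any other entry is uniform when it is first read. Hence the run reads a forgery with probability at most $2nN2^{-b}\le1/100$.

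Define a second oracle by attaching the function $0$ to every reading $(i,s,k^*)$ with $s\ne s_i$. Unless a forgery is read, the two runs coincide. For the second oracle, a draw can involve $g_i^{k^*}$ only if $s_i$ accepts its name. By (G3), it is then a draw of node $i$. So the answers at node $i$ depend on the family $e_t:=e_t^{k^*}$ only through $g_i^{k^*}$. We now condition on $H$ and on all other families.

*Truncating the chain.* Put $U_t=A$ for odd $t$ and $U_t=B$ for even $t$. Define
$$t_i(q)=\max\big\{t\in\{1,\dots,T\}:\ (t-1)\Delta+\operatorname{dist}(i,U_t)\le q\big\},$$
with $\max\emptyset=0$. This function has three properties.

1. If $j=i$ or $j$ is a neighbour of $i$, then $t_j(q)\le t_i(q+1)$.
2. If $t=t_i(q)<T$, then $i\notin U_{t+1}$. For $t=0$ this is immediate. For $t\ge1$, $i\in U_{t+1}$ would give $\operatorname{dist}(i,U_t)\ge\Delta$. Then $q\ge t\Delta$, and so $t_i(q)\ge t+1$.
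3. If $q<(T-1)\Delta$, then $t_i(q)<T$.

Define a third oracle. After $q$ rounds, it answers at node $i$ as the second oracle does, but omits the links $t>t_i(q)$ from $g_i^{k^*}$. By property 1 and induction, everything that node $i$ does after $q$ rounds of this run is determined by $e_1,\dots,e_{t_i(q)}$. This includes which of its queries it makes at that time. We count each output as one more query.

Consider a query made by node $i$ after $q$ rounds, with $\|x\|<2\rho_6$, and let $t>t_i(q)$. Given $e_1,\dots,e_{t_i(q)}$, the vector $e_t$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. By concentration on the sphere,
$$\Pr\Big[|\langle e_t,x\rangle|\ge\frac1{16T}\Big]\le2\exp\Big(-\Omega\Big(\frac d{\kappa^2T^3}\Big)\Big)\le2^{-b}.$$
The last step uses $T\le\sqrt\kappa$ and (4). Outside an event of probability at most $n(N+1)T2^{-b}\le1/100$, all these inner products are smaller than $1/(16T)$ in absolute value.

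In that case the second and third runs coincide. Indeed, by property 2, every omitted link of node $i$ has index $t\ge t_i(q)+2$. Its argument $z_{t-1}-z_t$ is then below $1/(8T)$, where $\psi$ and $\psi'$ vanish. For queries with $\|x\|\ge2\rho_6$, the cutoff $\omega$ and its gradient vanish. Property 3 now gives the claim for the outputs. ∎

We can now finish the proof. Suppose that the algorithm uses fewer than $(T-1)\Delta$ rounds. With probability at least $4/5$, the sample is good and the conclusion of Lemma 6 holds. By Lemma 5, the output of some node is then at distance more than $1/4$ from its optimal model.

The table $H$ and the orthonormal families are independent of the sample of types. So some fixed choice of them gives a distribution $\mathcal D$ on which this happens with probability at least $4/5$. For $C$ large enough, (4) gives $\varepsilon R\le1/4$, and the algorithm fails on $\mathcal D$. Finally, since $T\ge2$,
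$$(T-1)\Delta=\Omega\Big(\Delta\sqrt{\min\{\lambda\lambda_{\min}^+(W),\,1+p\kappa\}}\Big).\qquad∎$$
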